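# The value of prior knowledge in gain estimation of linear dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thompson Sampling attains the optimal logarithmic regret for locating the peak gain of a linear system on a grid of $K$ frequencies, provided that the frequencies are treated as unrelated arms. We determine how much of this regret can be saved by knowing that the system is smooth or of low order. We keep the Gaussian frequency-domain model, assume a unique nondegenerate interior peak, and let first the horizon and then $K$ tend to infinity. If the prior knowledge allows small finite-impulse-response perturbations of every length, the regret constant improves by a factor of at most $\pi^2/3$, and this number is sharp. For a system of order $n$, a known bound on the order leads to three regimes. The bound $n+2$ gives no improvement. The bound $n+1$ gives an explicit factor between $1$ and $\pi^2/3$, under white noise or ARMAX noise of order $n$. The exact order gives a factor described by a convex program, which is bounded in $K$ for each system but unbounded over systems. For each model class, one horizon-dependent policy attains these constants.

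## 1 INTRODUCTION

Robust control design needs the $\mathcal H_\infty$-norm of the modelling error, that is, the peak magnitude of its frequency response [2]. Müller and Rojas [1] posed the search for this peak as a multi-armed bandit. Each arm is one of $K$ equispaced frequencies, and playing it returns a noisy value of the frequency response. They proved that the regret of Thompson Sampling (TS) after $T$ experiments is asymptotic to $C_K^{\rm TS}\log T$, where

$$C_K^{\rm TS}=\sum_{k:\,\Delta_k>0}\frac{\Delta_k}{\log(1+\Delta_k^2/\sigma_k^2)}.\tag{1}$$

Here $\Delta_k$ is the loss of gain at arm $k$ and $\sigma_k^2$ is the unknown noise variance. They also proved that (1) is optimal when the arms are unrelated.

The values of a frequency response are, however, closely related, and [1, Section 3] remarks that smoothness could be used to lower the regret. One might expect a large saving, since a system of order $n$ has only $2n+1$ parameters however fine the grid is.

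We show that, for a unique nondegenerate interior peak and a fine grid, the saving is often a small constant. Let $y_K\in[0,1]$ be the distance from the peak frequency to the grid, in half grid steps, and define

$$\psi(y):=\sum_{i=1}^\infty\frac{2(1-y)}{i^2-y^2}=\frac{(1-y)(1-\pi y\cot\pi y)}{y^2},\tag{2}$$

extended continuously to $[0,1]$. Each term of the series is decreasing, so $\psi$ decreases from $\psi(0)=\pi^2/3$ to $\psi(1)=1$. The table gives the best factor by which (1) can be divided, for a system of order $n$ or with impulse response $(g_\tau)$. The weights $v_\tau$ are positive and nondecreasing.

| Prior knowledge | Noise spectrum | Factor as $K\to\infty$ |
|---|---|---|
| $\sum v_\tau\lvert g_\tau\rvert<1$, $v_\tau=o(\tau^2)$ | any | $1+o(1)$ |
| $\sum v_\tau\lvert g_\tau\rvert<1$, $v_\tau/\tau^2\to\infty$ | any | $\psi(y_K)+o(1)$ |
| order $\le m$, with $m\ge n+2$ | any | exactly $1$ |
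| order $\le n+1$ | white, or ARMAX of order $n$ | $\psi(y_K)+o(1)$ |
| order $\le n$ | any | $\psi(y_K)/\Gamma(y_K)+o(1)$ |

The function $\Gamma$ depends on the system and the noise, takes values in $(0,1]$, and is defined in (10).

**Our contributions:** Under the assumption on the peak, we give:

1. a regret lower bound that caps the asymptotic improvement at $\pi^2/3$, for every model class that admits small finite impulse response (FIR) perturbations of every length;
2. the same cap for a rational model with one spare state, under white or ARMAX noise, proved by spectral factorization;
3. matching upper bounds, which improve on TS;
4. the optimal constants for two spare states and for the exact order.

Section 2 fixes the model, and Section 3 reduces the problem to deterministic inequalities. Section 4 studies fine grids, and Section 5 proves the main result. Section 6 treats the remaining rows of the table and an example. Section 7 concludes.

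### 1.1 Related work

The bandit formulation first appeared in [3], for known variances. In [4], input power may be spread over several frequencies, which lowers (1) to $\sum_k\sigma_k^2/\Delta_k$. On a fine grid the two constants are asymptotically equal, as the proof of Lemma 3 shows, so our upper bounds improve on both. The regret bounds of [1, 3, 4] use no relation between frequencies. Tu, Boczar and Recht [5] prove minimax lower bounds on the estimation error for FIR systems. Their bounds concern the worst system of a given length, whereas ours concern regret at each given system.

For a general structured bandit, the optimal constant is governed by the semi-infinite program of Graves and Lai [6]; see also [7, 11]. It has been worked out for Lipschitz [8], unimodal [9] and linear [10] bandits. Section 3 adapts this known theory to our setting, and Algorithm 1 follows the explore, verify and recover pattern of [10]. We include proofs because our model classes need not be compact. What is new is the evaluation of the constant for dynamical systems.

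The idea of choosing an alternative whose information is controlled by the regret is familiar from dynamic pricing [12]. The duality in Theorem 4 is that of $c$-optimal experiment design [13].

## 2 MODEL AND PROBLEM STATEMENT

A system is a series $G=\sum_{\tau\ge0}g_\tau z^\tau$ in the unit delay $z$, with real, absolutely summable coefficients. We write $G(\omega)$ for its value at $z=\mathrm e^{-j\omega}$, and primes denote derivatives in $\omega$. Polynomials are real unless stated otherwise. The noise filter $H$ is a system with $\sigma(\omega):=|H(\omega)|>0$ on $[0,\pi]$.

We use the observation model of [1]. Let $h:=2\pi/(2K+1)$, $\omega_k:=kh$ and $\sigma_k:=\sigma(\omega_k)$ for $k=1,\dots,K$. Playing arm $k$ returns $G(\omega_k)$ plus circular complex Gaussian noise of variance $\sigma_k^2$, independently of the past. Let $\star$ be an arm maximizing $|G(\omega_k)|$, and let $N_k$ be the number of plays of arm $k$ in $T$ rounds. The gaps and the regret are

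$$\Delta_k:=|G(\omega_\star)|-|G(\omega_k)|,\qquad R(T):=\sum_k\Delta_kN_k .$$

The agent knows $K$, $T$ and a class $\mathcal G$ containing $G$. It does not know the variances. Our main examples are:

- $\mathcal R_m$, the stable rational systems of order at most $m$. These are the ratios $b/a$ with $\deg a,\deg b\le m$ and $a\ne0$ on $|z|\le1$. When $G$ has order $n$, we write $G=b/a$ with $a,b$ coprime and $\max(\deg a,\deg b)=n$.
- $\mathcal B_v:=\{G:\sum_\tau v_\tau|g_\tau|<1\}$, for a positive nondecreasing sequence $v$. Polynomial weights express smoothness, and exponential weights express a stability margin.

All statements about $K\to\infty$ use the following condition on the true system.

**Assumption 1** *On $[0,\pi]$, $|G|$ has a unique maximizer $\omega_0$, which lies in $(0,\pi)$. The response is $C^2$ near $\omega_0$, and $\kappa:=-\frac12|G|''(\omega_0)>0$.*

Such limits are taken along the values of $K$ for which the best arm is unique. We put

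$$\beta:=\|G\|_\infty,\quad \delta(\omega):=\beta-|G(\omega)|,\quad\sigma_0:=\sigma(\omega_0),\quad y_K:=\frac2h\min_{1\le k\le K}|\omega_k-\omega_0|.$$

The function $A(\omega):=\delta(\omega)/(\omega-\omega_0)^2$, with $A(\omega_0):=\kappa$, is continuous and positive on $[0,\pi]$.

## 3 UNIFORMLY EFFICIENT POLICIES WITH PRIOR KNOWLEDGE

In this section $K$ is fixed.

**Definition 1** *A policy is* uniformly efficient on $\mathcal G$ *if $\mathbb E R(T)=o(T^\alpha)$ for every $\alpha>0$, every system in $\mathcal G$ and all positive variances. At a true system with a unique best arm, $C_K(\mathcal G)$ is the infimum of $\liminf_T\mathbb ER(T)/\log T$ over these policies. The* improvement factor *is $\rho_K(\mathcal G):=C_K^{\rm TS}/C_K(\mathcal G)$.*

Call a perturbation $f$ *confusing* if $G+f\in\mathcal G$, $f(\omega_\star)=0$, and $\star$ is not a best arm of $G+f$.

**Lemma 1** *Let the best arm be unique. If a uniformly efficient policy has $\liminf_T\mathbb ER(T)/\log T=C<\infty$, then there are $w_k\in[0,\infty)$ with $\sum_{k\neq\star} w_k\Delta_k=C$ such that every confusing $f$ satisfies*

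$$\sum_{k\ne\star}w_k\log\Big(1+\frac{|f(\omega_k)|^2}{\sigma_k^2}\Big)\ge1.\tag{3}$$

*In particular, for every confusing $f$,*

$$C_K(\mathcal G)\ge\Big(\max_{k\ne\star}\frac{|f(\omega_k)|^2}{\sigma_k^2\Delta_k}\Big)^{-1}.\tag{4}$$

*Proof:* Take horizons that realize the lower limit and along which $\mathbb EN_k/\log T\to w_k$ for all $k\ne\star$. Let $\tilde{\mathrm P}$ be the law of the data under $G+f$ with variances $\sigma_k^2+|f(\omega_k)|^2$. The Kullback–Leibler divergence of the true law $\mathrm P$ from $\tilde{\mathrm P}$ is

$$\mathbb D=\sum_{k\ne\star}\mathbb EN_k\,\log\big(1+|f(\omega_k)|^2/\sigma_k^2\big).$$

The Bretagnolle–Huber inequality [14, Theorem 14.2] gives

$$\mathrm P\{N_\star\le T/2\}+\tilde{\mathrm P}\{N_\star>T/2\}\ge\tfrac12\mathrm e^{-\mathbb D}.$$

By uniform efficiency and Markov's inequality, the left side is $o(T^{\alpha-1})$ for every $\alpha>0$. This proves (3), and (4) follows from $\log(1+x)\le x$. ∎

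**Remark 1** *Inequality (4) also holds if the agent is told the variances and may spread power as in [4]. Keep the variances unchanged in the proof, and read $N_k$ as the total power given to arm $k$. Then $\mathbb D=\sum_k\mathbb EN_k|f(\omega_k)|^2/\sigma_k^2$. The regret lower bounds in Theorems 1 and 4 and Proposition 1 use only (4), so they cover such agents too.*

For the upper bounds, define for $w\in[0,\infty)^K$, $\mu\in\mathbb C^K$ and $s\in(0,\infty)^K$

$$J_k(w;\mu,s):=\inf_{\tilde G}\sum_{i=1}^Kw_i\log\Big(1+\frac{|\tilde G(\omega_i)-\mu_i|^2}{s_i}\Big).$$

The infimum is over those $\tilde G\in\mathcal G$ for which $k$ is not a best arm, with $\inf\emptyset=\infty$. Call $w$ *sufficient* if $J_\star\ge1$ at the true means and variances. Its *cost* is $\sum_kw_k\Delta_k$.

**Algorithm 1** (with $L:=\log T$ and $M:=\lceil\log L\rceil$, stopped after $T$ rounds)

1. Play each arm $\lceil\sqrt L\rceil$ times. Compute the empirical means $\hat\mu$, variances $\hat s$, gaps $\hat\Delta$ and best arm $\hat k$.
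2. Among the $w\in\{1/M,2/M,\dots,M\}^K$ with $J_{\hat k}(w;\hat\mu,\hat s)\ge1+1/M$, choose one minimizing $\sum_iw_i\hat\Delta_i$. If there is none, go to step 5.
3. Play each arm $i$ another $n_i:=\lceil w_iL\rceil+1$ times. From these new outcomes compute the mean $\bar x_i$ and the sum of squared deviations $S_i$.
4. If $J_{\hat k}\big((n_i-1)_i;\bar x,(S_i/n_i)_i\big)>L+\sqrt L$, play $\hat k$ until the end.
5. Otherwise play each arm $\lceil L^2\rceil$ times, and then play the empirically best arm of this batch until the end.

**Lemma 2** *Algorithm 1 is uniformly efficient on $\mathcal G$. At every system in $\mathcal G$ with a unique best arm, $\limsup_T\mathbb ER(T)/\log T$ is at most the cost of any sufficient $w^\circ$. In particular, $C_K(\mathcal G)\le C_K^{\rm TS}$.*

*Proof:* The policy commits to an arm after $O(L^2)$ rounds. Step 5 selects a suboptimal arm with probability $\mathrm e^{-\Omega(L^2)}$.

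Condition on step 1. The variables $n_i|\bar x_i-G(\omega_i)|^2/\sigma_i^2$ and $S_i/\sigma_i^2$ are independent Gamma variables with unit scale and shapes $1$ and $n_i-1$. Their ratio exceeds $x$ with probability $(1+x)^{-(n_i-1)}$. Hence

$$Z_i:=(n_i-1)\log\big(1+n_i|\bar x_i-G(\omega_i)|^2/S_i\big)$$

are independent standard exponential variables. If $\hat k$ is suboptimal, the true system takes part in the infimum in step 4. Passing the test then requires $\sum_iZ_i>L+\sqrt L$, which has probability $O(L^{K-1}\mathrm e^{-L-\sqrt L})=o(1/T)$. So wrong commitments contribute $o(1)$ to the expected regret, and $\mathbb ER(T)=O(L^2)$.

Now let the best arm be unique. Let $\mathcal E$ be the event that all means and variances estimated in steps 1 and 3 are within $L^{-1/8}$ of the truth. For large $T$ each sample has size at least $\sqrt L$. Thus $\mathrm P(\mathcal E^c)\le\mathrm e^{-\Omega(L^{1/4})}$, and $\mathcal E^c$ contributes $o(1)$.

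The map $(\mu,s)\mapsto\log(1+|\zeta-\mu|^2/s)$ is Lipschitz near the true values, uniformly in $\zeta\in\mathbb C$. On $\mathcal E$, for large $T$, we therefore have $\hat k=\star$. Moreover, replacing estimates by true values changes $J_\star(w;\cdot)$ and the cost of any $w\in[0,M]^K$ by $O(ML^{-1/8})=o(1/M)$.

Fix $\epsilon>0$. The vector $(1+\epsilon)w^\circ$, rounded up to the lattice, is then admissible in step 2. So the chosen $w$ has cost at most $(1+\epsilon)\sum_kw^\circ_k\Delta_k+o(1)$. The statistic in step 4 is at least $L(1+1/M-o(1/M))>L+\sqrt L$, so the policy commits to $\star$. This proves the regret bound.

Finally, if $\star$ is not best for $G+f$, then $|f(\omega_k)|+|f(\omega_\star)|>\Delta_k$ for some $k\ne\star$. Hence the weights $w^\circ_k=(1+\epsilon)/\log(1+\Delta_k^2/\sigma_k^2)$, with $w^\circ_\star$ large enough, are sufficient. ∎

## 4 GAPS AND PERTURBATIONS ON A FINE GRID

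Assumption 1 holds throughout this section. Label the two neighbours of $\star$ as $\sharp=\star+\chi$ and $\flat=\star-\chi$, where the sign $\chi=\pm1$ is chosen so that $\Delta_\sharp\le\Delta_\flat$. Put $t_K:=\Delta_\sharp/(\kappa h^2)$.

**Lemma 3** *For large $K$, $\Delta_\sharp$ is the smallest positive gap. As $K\to\infty$:*

*(a) $t_K=1-y_K+o(1)$ and $\Delta_\flat\ge(1-o(1))\kappa h^2$;*

*(b) for every continuous $\varphi\ge0$ on $[0,\pi]$,*

$$t_K\max_{k\ne\star}\frac{\varphi(\omega_k)(\omega_k-\omega_\star)^2}{\Delta_k}\le\max\Big\{\frac{\varphi(\omega_0)}\kappa,\ t_K\max_{[0,\pi]}\frac\varphi A\Big\}+o(1);$$

*(c) $C_K^{\rm TS}=(\psi(y_K)+o(1))\,\sigma_0^2/\Delta_\sharp$. For fixed $I$, the arms with $|k-\star|>I$ contribute a fraction at most $O(1/I)+o(1)$ of this sum.*

*Proof:* Fix $\epsilon\in(0,1/4)$ and an interval $U$ around $\omega_0$ on which $\delta''\in2\kappa[1-\epsilon,1+\epsilon]$. For large $K$ we have $|\omega_\star-\omega_0|\le h$, and the gaps outside $U$ are bounded away from zero.

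For arms in $U$, write $D_i:=\Delta_{\star+\chi i}$. Then $D_0=0$, and the second differences of $D$ lie in $2\kappa h^2[1-\epsilon,1+\epsilon]$. In particular this interval contains $D_1+D_{-1}$, so $D_1\le(1+\epsilon)\kappa h^2$ and $D_{-1}\ge(1-\epsilon)\kappa h^2$. Summing the second differences gives, for $i\ge1$,

$$D_{\pm i}-iD_{\pm1}\in\kappa h^2\,i(i-1)\,[1-\epsilon,1+\epsilon].\tag{5}$$

Thus $D_1$ is the smallest gap, and

$$D_{\pm i}\ge(1-2\epsilon)\,i^2D_1.\tag{6}$$

(a) Within distance $2h$ of the peak, $\delta(\omega)=\kappa(\omega-\omega_0)^2+o(h^2)$. The two smallest grid values of this quadratic are $\kappa h^2y_K^2/4$ and $\kappa h^2(1-y_K/2)^2$. They differ by $\kappa h^2(1-y_K)$. The bound on $\Delta_\flat$ was obtained above.

(b) For $\omega_k\in U$, (6) bounds the term on the left by $\varphi(\omega_k)/((1-2\epsilon)\kappa)$. Outside $U$, we have $(\omega_k-\omega_\star)^2/\Delta_k=1/A(\omega_k)+o(1)$ uniformly. Let $\epsilon$ and $U$ shrink.

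(c) Since $x/(1+x)\le\log(1+x)\le x$, we have $C_K^{\rm TS}=\sum_{k\ne\star}\sigma_k^2/\Delta_k+O(K)$. The arms outside $U$ also contribute $O(K)$, and $K=o(1/\Delta_\sharp)$. For fixed $i$, (5) and (a) give

$$\frac{D_1}{D_i}=\frac{1-y_K}{i(i-y_K)}+o(1),\qquad\frac{D_1}{D_{-i}}=\frac{1-y_K}{i(i+y_K)}+o(1),$$

where the first fraction is read as $1$ when $i=1$. The two fractions add up to the $i$th term of (2), and the corresponding variances tend to $\sigma_0^2$. By (6), $D_1/D_{\pm i}\le2/i^2$, which controls the tail. ∎

To build confusing perturbations we use the notch filter

$$d_\nu:=1-2z\cos\nu+z^2,\qquad d_\nu(\omega)=2\mathrm e^{-j\omega}(\cos\omega-\cos\nu).$$

**Definition 2** *A system $f=d_{\omega_0}W$ is a* direction *of $\mathcal G$ at $G$ if, for all real $(\theta,\nu)$ near $(0,\omega_0)$, there are systems $W_{\theta,\nu}$ with $G+\theta d_\nu W_{\theta,\nu}\in\mathcal G$, and $W_{\theta,\nu}\to W$ uniformly on $[0,\pi]$ as $(\theta,\nu)\to(0,\omega_0)$.*

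For such $f$, let

$$r(f):=\mathrm{Re}\,\frac{\overline{G(\omega_0)}\,f'(\omega_0)}{\beta},\qquad\Lambda(f):=\kappa\sigma_0^2\sup_{\omega\ne\omega_0}\frac{|f(\omega)|^2}{\sigma(\omega)^2\delta(\omega)}.$$

The first quantity measures how fast $f$ moves the peak. The second is the largest information about $f$ that can be bought per unit of regret. It is normalized so that $r(f)^2\le|f'(\omega_0)|^2\le\Lambda(f)$.

**Lemma 4** *If $f$ is a direction of $\mathcal G$ at $G$ and $r(f)\ne0$, then*

$$C_K(\mathcal G)\ge\frac{\sigma_0^2}{\Delta_\sharp}\left(\frac{r(f)^2}{\max\{|f'(\omega_0)|^2,\ (1-y_K)\Lambda(f)\}}-o(1)\right).$$

*Proof:* Fix $\epsilon>0$. Take $\nu=\omega_\star$ and $\theta=(1+\epsilon)\chi\Delta_\sharp/(h\,r(f))$, which tends to zero. Put $f_K:=\theta d_\nu W_{\theta,\nu}$. Then $f_K(\omega_\star)=0$ and $f_K(\omega_\sharp)=\theta\chi h\,(f'(\omega_0)+o(1))$. The component of $f_K(\omega_\sharp)$ along $G(\omega_\sharp)$ is therefore $(1+\epsilon+o(1))\Delta_\sharp$, so $f_K$ is confusing for large $K$.

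Let $\varphi(\omega):=|f(\omega)|^2/(\sigma(\omega)^2(\omega-\omega_0)^2)$, extended continuously to $\omega_0$. The quotient $(\cos\omega-\cos\nu)/(\omega-\nu)$ is jointly continuous. Hence, uniformly in $\omega$,

$$|f_K(\omega)|^2/\sigma(\omega)^2\le\theta^2(\omega-\omega_\star)^2(\varphi(\omega)+o(1)).$$

Apply Lemma 3(b) to $\varphi$ and to the constant $1$. This gives

$$\max_{k\ne\star}\frac{|f_K(\omega_k)|^2}{\sigma_k^2\Delta_k}\le\frac{\theta^2}{\kappa t_K\sigma_0^2}\Big(\max\{|f'(\omega_0)|^2,\ t_K\Lambda(f)\}+o(1)\Big).$$

Since $\theta^2/(\kappa t_K)=(1+\epsilon)^2\Delta_\sharp/r(f)^2$, the claim follows from (4) and Lemma 3(a) on letting $\epsilon\to0$. ∎

**Lemma 5** *Let $G=b/a$ have order $n\le m$. Let $\ell$ be a polynomial of degree at most $m-n$ without zeros in $|z|\le1$. For every polynomial $p$ of degree at most $n+m-2$, the system $d_{\omega_0}p/(a^2\ell)$ is a direction of $\mathcal R_m$ at $G$.*

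*Proof:* Consider the linear map $(a_1,b_1)\mapsto ab_1-ba_1$ on pairs of polynomials of degree at most $m$. By coprimality, its kernel consists of the polynomial multiples of $(a,b)$ and has dimension $m-n+1$. Its rank is thus $n+m+1$, so it maps onto the polynomials of degree at most $n+m$. Using a fixed right inverse, solve $ab_1-ba_1=d_\nu p$. For small $\theta$,

$$\frac{b\ell+\theta b_1}{a\ell+\theta a_1}=G+\theta d_\nu\,\frac p{a(a\ell+\theta a_1)}$$

belongs to $\mathcal R_m$. The last fraction converges uniformly to $p/(a^2\ell)$. ∎

The upper bounds require that the class cannot hide a narrow bump near the peak.

**Definition 3** *The class $\mathcal G$ is* regular *at $G$ if there is an interval $U$ around $\omega_0$ with the following property. Whenever $G_K\in\mathcal G$ and $\max_k|G_K(\omega_k)-G(\omega_k)|\to0$ along a sequence $K\to\infty$, we have $G_K\to G$ in $C^2(U)$.*

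**Lemma 6** *(a) If $G$ has order $n$, then $\mathcal R_n$ and $\mathcal R_{n+1}$ are regular at $G$. If $v_\tau/\tau^2\to\infty$, then $\mathcal B_v$ is regular at $G\in\mathcal B_v$.*

*(b) Let $\mathcal G$ be regular and let $G_K$ be as in Definition 3. For large $K$, if $\star$ is not a best arm of $G_K$, then $|G_K(\omega_k)|>|G_K(\omega_\star)|$ for $k=\sharp$ or $k=\flat$.*

*Proof:* (a) Write $G_K=b_K/a_K\in\mathcal R_{n+1}$, where $(a_K,b_K)$ has a coefficient vector of unit norm. The polynomial $ab_K-ba_K=aa_K(G_K-G)$ tends to zero on grids that become dense in $[0,\pi]$. Every limit point of $(a_K,b_K)$ therefore equals $(\ell a,\ell b)$ for a nonzero real polynomial $\ell$ of degree at most one. Such an $\ell$ has no zero at $\mathrm e^{-j\omega}$ for $0<\omega<\pi$. Hence $G_K\to G$ with all derivatives on compact subintervals of $(0,\pi)$.

For $\mathcal B_v$, the tails of $\sum\tau^2|g_\tau|$ are uniformly small. So the class is relatively compact in $C^2[0,\pi]$, and every limit point of $G_K$ equals $G$.

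(b) For large $K$, $|G_K|$ is concave on a fixed interval around $\omega_0$, and all arms outside this interval are worse than $\star$. A local maximum of a concave sequence is a global one. ∎

## 5 THE FACTOR $\pi^2/3$

**Theorem 1** *Let Assumption 1 hold, together with one of the following conditions.*

*(i) For every $l$, the class $\mathcal G$ contains $G+f$ for all polynomials $f$ of degree at most $l$ whose coefficients are sufficiently small (depending on $l$).*

*(ii) The system $G=b/a$ has order $n$, $\mathcal G\supseteq\mathcal R_{n+1}$, and the true noise filter is $H=c/a$ with $\deg c\le n$.*

*Then*

$$C_K(\mathcal G)\ge(1-o(1))\frac{\sigma_0^2}{\Delta_\sharp},\qquad\rho_K(\mathcal G)\le\psi(y_K)+o(1)\le\frac{\pi^2}3+o(1).$$

The noise in (ii) is that of an ARMAX model of order $n$. It includes white noise, for which $c$ is a multiple of $a$.

*Proof:* By Lemmas 3(c) and 4, it suffices to find directions with $r(f)^2/\Lambda(f)$ arbitrarily close to one. Write $z_0:=\mathrm e^{-j\omega_0}$.

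(i) Put $\zeta:=-\bar z_0G(\omega_0)/\beta$ and $f_l:=d_{\omega_0}W_l$, where

$$W_l:=\zeta\Big(\frac{1+\bar z_0z}2\Big)^l+\bar\zeta\Big(\frac{1+z_0z}2\Big)^l.$$

The polynomial $W_l$ is real, so $f_l$ is a direction. On $[0,\pi]$, the second term has modulus $|\cos\frac{\omega+\omega_0}2|^l$, which tends to zero uniformly as $l\to\infty$. The first term has modulus $|\cos\frac{\omega-\omega_0}2|^l$ and equals $\zeta$ at $\omega_0$.

Since $d_{\omega_0}'(\omega_0)=-2z_0\sin\omega_0$, we get $r(f_l)\to2\sin\omega_0$. The function $\kappa\sigma_0^2|d_{\omega_0}|^2/(\sigma^2\delta)$ is continuous, with value $4\sin^2\omega_0$ at $\omega_0$. Hence $\Lambda(f_l)\to4\sin^2\omega_0$, as required.

(ii) With only one spare state, we can no longer use a filter of growing order to concentrate $f$ at the peak. We instead match its magnitude to the regret at every frequency.

The cosine polynomial $\beta^2|a|^2-|b|^2$ is nonnegative and has degree at most $n$. By the Fejér–Riesz theorem it equals $|q|^2$ for a real polynomial $q$ of degree at most $n$. This polynomial vanishes at $z_0$, so $q=d_{\omega_0}q_0$ with $\deg q_0\le n-2$. In particular $n\ge2$. The spectral factor $F:=q/a$ satisfies

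$$|F|^2=\beta^2-|G|^2=(\beta+|G|)\,\delta,\qquad|F'(\omega_0)|^2=2\beta\kappa.\tag{7}$$

The spare state is used to set the phase. As $\lambda$ runs from $-1$ to $1$, the value of $(z-\lambda)/(1-\lambda z)$ at $z_0$ moves continuously along the unit circle from $1$ to $-1$. So there is a stable all-pass filter $B=\tilde\ell/\ell$ of order at most one, possibly $B=1$, such that $\overline{G(\omega_0)}F'(\omega_0)H(\omega_0)B(\omega_0)$ is real. Let

$$f:=FHB=\frac{d_{\omega_0}\,q_0\,c\,\tilde\ell}{a^2\ell}.$$

Since $\deg(q_0c\tilde\ell)\le2n-1$, Lemma 5 shows that $f$ is a direction of $\mathcal R_{n+1}$. By (7),

$$\frac{|f(\omega)|^2}{\sigma(\omega)^2\delta(\omega)}=\beta+|G(\omega)|\le2\beta.\tag{8}$$

Thus $\Lambda(f)=2\beta\kappa\sigma_0^2=|f'(\omega_0)|^2=r(f)^2$. ∎

Identity (8) says that no frequency reveals this perturbation more cheaply than those next to the peak. The next theorem shows that one such frequency accounts for almost all the necessary regret.

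**Theorem 2** *Let Assumption 1 hold and let $\mathcal G$ be regular at $G$. For any noise filter, Algorithm 1 satisfies*

$$\limsup_{T\to\infty}\frac{\mathbb ER(T)}{\log T}\le(1+o(1))\frac{\sigma_0^2}{\Delta_\sharp}\qquad(K\to\infty).$$

*Proof:* Fix $\epsilon>0$. Take $w_\star=K/\Delta_\sharp^2$, $w_\sharp=(1+\epsilon)\sigma_0^2/\Delta_\sharp^2$, and $w_k=\sqrt K$ for all other arms. The cost is $(1+\epsilon)\sigma_0^2/\Delta_\sharp+O(K^{3/2})$, and $K^{3/2}=o(1/\Delta_\sharp)$. By Lemma 2, it remains to show that $w$ is sufficient for large $K$.

Suppose not. Then for infinitely many $K$ there is $G_K=G+f_K\in\mathcal G$ for which $\star$ is not best and

$$\sum_kw_k\log\big(1+|f_K(\omega_k)|^2/\sigma_k^2\big)<1.\tag{9}$$

This implies $|f_K(\omega_k)|^2<\sigma_k^2(\mathrm e^{1/w_k}-1)$ for each $k$. Hence

$$\max_k|f_K(\omega_k)|\to0,\qquad f_K(\omega_\star)=o(\Delta_\sharp),\qquad|f_K(\omega_\sharp)|\le\big((1+\epsilon)^{-1/2}+o(1)\big)\Delta_\sharp.$$

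By regularity, $f_K''\to0$ uniformly near $\omega_0$, so

$$f_K(\omega_\flat)=2f_K(\omega_\star)-f_K(\omega_\sharp)+o(h^2).$$

Recall that $\Delta_\flat\ge\Delta_\sharp$ and $\Delta_\flat\ge(1-o(1))\kappa h^2$. For large $K$ we therefore have $|f_K(\omega_k)|+|f_K(\omega_\star)|<\Delta_k$ for both $k=\sharp$ and $k=\flat$. Neither neighbour beats $\star$ under $G_K$, contradicting Lemma 6(b). ∎

**Corollary 1** *Let Assumption 1 hold. Suppose that either $\mathcal G=\mathcal B_v$ with $v_\tau/\tau^2\to\infty$, or $\mathcal G=\mathcal R_{n+1}$ with $G$ and $H$ as in Theorem 1(ii). Then*

$$\rho_K(\mathcal G)=\psi(y_K)+o(1).$$

*If $\omega_0/\pi$ is irrational, then $\limsup_K\rho_K(\mathcal G)=\pi^2/3$.*

*Proof:* Combine Theorems 1 and 2 with Lemmas 3(c) and 6(a). In the irrational case, $\omega_0/h=(K+\frac12)\omega_0/\pi$ is dense modulo one, so $y_K\to0$ along a subsequence. The best arm is eventually unique along that subsequence. ∎

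The spectral factor also gives a bound with no limit in $K$, on any grid that resolves the peak in the following sense.

**Proposition 1** *Let $G\in\mathcal R_n$ have a unique best arm, let the noise be white with variance $\sigma^2$, and put $\beta_\star:=|G(\omega_\star)|$. Suppose that $\{\omega\in[0,\pi]:|G(\omega)|>\beta_\star\}$ is a nonempty open interval with endpoints $\omega_\star$ and $\nu$, and that $\star$ has a neighbour $k$ on the side of $\nu$. Then*

$$C_K(\mathcal R_{n+1})\ge\frac{\sigma^2}{\Delta_k}-\frac{\sigma^2}{2\beta_\star}.$$

*Proof:* Put $\xi(\omega):=(\cos\omega-\cos\omega_\star)/(\cos\omega-\cos\nu)$. The function $\xi\cdot(\beta_\star^2|a|^2-|b|^2)$ is a cosine polynomial of degree at most $n$. It is nonnegative, because its two factors are negative on the same interval. Write it as $|q|^2$ with $q$ real and $\deg q\le n$.

Let $f:=\theta Bq/a$. Choose the real number $\theta$ and the all-pass filter $B$ of order at most one so that $f(\omega_k)$ points along $G(\omega_k)$ and has modulus $(1+\epsilon)\Delta_k$. If $G(\omega_k)=0$, any phase will do. Then $G+f\in\mathcal R_{n+1}$ and $f$ is confusing. Over the grid, $\xi$ is largest at $\omega_k$. Hence, for $i\ne\star$,

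$$|f(\omega_i)|^2\le(1+\epsilon)^2\Delta_k^2\,\frac{\beta_\star^2-|G(\omega_i)|^2}{\beta_\star^2-|G(\omega_k)|^2}\le(1+\epsilon)^2\,\frac{2\beta_\star\Delta_k\Delta_i}{2\beta_\star-\Delta_k}.$$

Apply (4) and let $\epsilon\to0$. ∎

## 6 APPLICATION TO WEAKER AND STRONGER PRIOR KNOWLEDGE

Slightly weaker knowledge than that of Corollary 1 gives no improvement.

**Theorem 3** *Let the noise filter be arbitrary.*

*(a) If $G\in\mathcal R_n$ and $m\ge n+2$, then $C_K(\mathcal R_m)=C_K^{\rm TS}$ for every $K$ at which the best arm is unique.*

*(b) If $G\in\mathcal B_v$ satisfies Assumption 1 and $v_\tau=o(\tau^2)$, then $\rho_K(\mathcal B_v)\to1$.*

*Proof:* Lemma 2 gives the upper bounds. Let $w$ be as in Lemma 1, and fix $k\ne\star$.

(a) For $x>0$, $x'\in\mathbb R$ and small $\epsilon>0$, consider the resonator

$$f_\epsilon:=\frac{\pm\epsilon\,d_{\omega_\star}}{d_{\omega_k}+\epsilon\big(x(1-z^2)+2x'z\big)}.$$

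The zeros of its denominator are complex conjugates with product $(1+\epsilon x)/(1-\epsilon x)>1$. So $G+f_\epsilon\in\mathcal R_{n+2}$. We have $f_\epsilon(\omega_\star)=0$, and $f_\epsilon(\omega_i)\to0$ as $\epsilon\to0$ for each $i\ne k$. The value

$$f_\epsilon(\omega_k)=\pm\frac{\cos\omega_k-\cos\omega_\star}{x'+jx\sin\omega_k}=:\zeta$$

does not depend on $\epsilon$ and can be any nonreal number. Choose it with $|G(\omega_k)+\zeta|>|G(\omega_\star)|$ and with $|\zeta|$ arbitrarily close to $\Delta_k$. Letting $\epsilon\to0$ in (3), and then $|\zeta|\to\Delta_k$, gives $w_k\ge1/\log(1+\Delta_k^2/\sigma_k^2)$. Multiply by $\Delta_k$ and sum over $k$.

(b) The FIR filter

$$f:=\frac2{2K+1}\sum_{\tau=0}^{2K}\mathrm{Re}(\zeta\mathrm e^{j\omega_k\tau})\,z^\tau$$

equals $\zeta$ at $\omega_k$ and vanishes at all other grid points. Take $\zeta$ along $G(\omega_k)$, with modulus slightly above $\Delta_k$. For $|k-\star|\le I$ with $I$ fixed, the weighted norm of $f$ is at most $2|\zeta|v_{2K}=O(K^{-2})\,v_{2K}\to0$. So $f$ is confusing for large $K$, and (3) gives the same bound on $w_k$ as in (a). Use Lemma 3(c) and let $I\to\infty$. ∎

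It remains to treat the exact order. Let $V:=\{d_{\omega_0}p/a^2:\deg p\le2n-2\}$, and define

$$\frac1{\Gamma(y)}:=\min_{f\in V,\ r(f)=1}\ \max\big\{|f'(\omega_0)|^2,\ (1-y)\Lambda(f)\big\}.\tag{10}$$

This is a convex program in $2n-1$ real variables. Since $n\ge2$, the derivative $f'(\omega_0)$ takes every complex value on $V$. It follows that $0<\Gamma(0)\le\Gamma(y)\le1$, and that $\Gamma=1$ near $y=1$. For $y\le y'<1$ we also have $1\le\Gamma(y')/\Gamma(y)\le(1-y)/(1-y')$. So $\Gamma$ is continuous on $[0,1]$.

**Theorem 4** *Let $G$ have order $n$ and satisfy Assumption 1. For any noise filter,*

$$C_K(\mathcal R_n)=(\Gamma(y_K)+o(1))\frac{\sigma_0^2}{\Delta_\sharp},\qquad\rho_K(\mathcal R_n)=\frac{\psi(y_K)}{\Gamma(y_K)}+o(1),$$

*and Algorithm 1 attains this constant.*

*Proof:* We may pass to a subsequence along which $y_K\to y$. Write $\Gamma=\Gamma(y)$ and $t=1-y$. The lower bound follows from Lemmas 4 and 5, applied to a minimizer of (10). If $t=0$, the upper bound is Theorem 2. Assume therefore that $t>0$.

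*Choice of frequencies.* Consider the following quadratic forms on $V$:

$$Q_\sharp(f):=|f'(\omega_0)|^2,\qquad Q_\nu(f):=t\kappa\sigma_0^2\,\frac{|f(\nu)|^2}{\sigma(\nu)^2\delta(\nu)},\quad\nu\in[0,\pi].$$

At $\nu=\omega_0$ we use the continuous extension $tQ_\sharp$. The convex hull of these forms is compact. The value $Q(f)$ is continuous, linear in $Q$ and convex in $f$. By the minimax theorem [15], some $Q$ in the hull satisfies $Q(f)\ge1/\Gamma$ whenever $r(f)=1$.

Replacing $tQ_\sharp$ by the larger form $Q_\sharp$, we obtain distinct frequencies $\nu_1,\dots,\nu_l\ne\omega_0$ and a probability vector $(\xi_0,\dots,\xi_l)$ such that

$$\xi_0Q_\sharp(f)+\sum_{i=1}^l\xi_iQ_{\nu_i}(f)\ge\frac{r(f)^2}\Gamma\qquad\text{for all }f\in V.\tag{11}$$

By adding frequencies with $\xi_i=0$, we may assume $l\ge2n+1$.

*Choice of weights.* Fix $\epsilon>0$ and put $C:=\Gamma\sigma_0^2/\Delta_\sharp$. Give weight $K/\Delta_\sharp^2$ to $\star$ and weight $(\xi_0+\epsilon)C/\Delta_\sharp$ to $\sharp$. Give weight $(\xi_i+\epsilon)C/\delta(\nu_i)$ to the arm nearest to $\nu_i$, and weight $\sqrt K$ to every other arm. The cost is $(1+(l+1)\epsilon+o(1))C$. By Lemma 2, it suffices to show that these weights are eventually sufficient.

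*Sufficiency.* Otherwise, for infinitely many $K$ there is $G_K=G+f_K\in\mathcal R_n$ that satisfies (9) and for which $\star$ is not best. As before, $\max_k|f_K(\omega_k)|\to0$ and $f_K(\omega_\star)=o(h^2)$. The common factor in the proof of Lemma 6(a) is now a constant. After rescaling we may thus write $f_K=p_K/(aa_K)$, with $a_K\to a$ and $\deg p_K\le2n$.

The weights near $\nu_1,\dots,\nu_l$ are of order $h^{-2}$. By (9), $p_K$ is $O(h)$ at $2n+1$ separated points, so its coefficients are $O(h)$. Along a subsequence, $f_K/h$ then converges in $C^1[0,\pi]$ to some $f$. This limit vanishes at $\omega_0$, so it belongs to $V$. Consequently

$$f_K(\omega_\star\pm h)=\pm h^2f'(\omega_0)+o(h^2).$$

By Lemma 6(b), a neighbour beats $\star$ under $G_K$. Both neighbours have gap at least $\Delta_\sharp=(\kappa t+o(1))h^2$, so $|r(f)|\ge\kappa t$.

In (9), keep only the terms of $\sharp$ and of the arms nearest to the $\nu_i$. Their sum converges to

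$$\frac\Gamma{(\kappa t)^2}\Big((\xi_0+\epsilon)Q_\sharp(f)+\sum_{i=1}^l(\xi_i+\epsilon)Q_{\nu_i}(f)\Big)\ge(1+\epsilon)\frac{r(f)^2}{(\kappa t)^2}\ge1+\epsilon,$$

by (11) and $\xi_i+\epsilon\ge(1+\epsilon)\xi_i$. This contradicts (9). The formula for $\rho_K$ follows from Lemma 3(c). ∎

### 6.1 A band-pass example

Take white noise and, for $\gamma>0$, the stable second-order system

$$G=\frac{1-z^2}a,\qquad a=(1-z^2)+\gamma(1+z^2).$$

Here $|a(\omega)|^2=4(\sin^2\omega+\gamma^2\cos^2\omega)$. Assumption 1 holds with $\omega_0=\pi/2$, $G(\omega_0)=1$ and $\kappa=\gamma^2/2$. Since $\omega_0/h=(2K+1)/4$, we have $y_K=1/2$ for all $K$, and $\psi(1/2)=2$. Theorem 3 and Corollary 1 give

$$\rho_K(\mathcal R_4)=1,\qquad\rho_K(\mathcal R_3)\to2.$$

For the exact order, write $f=(1+z^2)(p_0+p_1z+p_2z^2)/a^2$. Then $f'(\omega_0)=\frac12(p_1+j(p_0-p_2))$ and $r(f)=p_1/2$.

Suppose first that $\gamma\ge1$, and take $f=(1+z^2)z/a^2$. From $\delta\ge(1-|G|^2)/2=2\gamma^2\cos^2\omega/|a|^2$ and $|a|^2\ge4$, we get $|f|^2/\delta\le1/(2\gamma^2)$. Hence $\Lambda(f)\le1/4=r(f)^2$, so $\Gamma\equiv1$ and $\rho_K(\mathcal R_2)\to2$. For these systems, even the exact order only halves the regret.

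For general $\gamma$, evaluate $f$ at $\omega=0$ and $\omega=\pi$, where $\delta=1$ and $|f|=|p_0\pm p_1+p_2|/(2\gamma^2)$. This gives $\Lambda(f)\ge p_1^2/(8\gamma^2)$, so $\Gamma(1/2)\le4\gamma^2$ and

$$\lim_{K\to\infty}\rho_K(\mathcal R_2)\ge\frac1{2\gamma^2}.$$

The right side is unbounded as $\gamma\to0$. Hence $n+1$ cannot be replaced by $n$ in Theorem 1(ii), even if $\pi^2/3$ is replaced by a larger constant.

## 7 CONCLUSIONS

For a unique nondegenerate interior peak on a fine grid, the regret constant of model-free Thompson Sampling is within a factor $\pi^2/3+o(1)$ of the best one under any smoothness class $\mathcal B_v$. Under white or ARMAX noise, the same holds for a rational model with one spare state. The factor is sharp. With two spare states, the lower bound of [1] holds unchanged.

These results concern the frequency-domain model of [1] and the coefficient of $\log T$. The limits in $K$ are taken for a fixed system, so they do not rule out larger savings at short horizons or on coarse grids. Algorithm 1 uses the horizon and an exact minimization over the model class, and we make no claim about its running time. For one spare state and a general noise spectrum, Theorems 2 and 4 place the improvement factor asymptotically between $\psi(y_K)$ and $\psi(y_K)/\Gamma(y_K)$. We have not determined its exact value in that case.
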